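# How much does minimum constraint removal overfit its particles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum constraint removal (MCR) can be used to plan under uncertainty, by treating $n$ sampled obstacle placements as constraints and finding the path that violates the fewest. This paper asks how far the resulting count understates the risk. The obstacles are independent, uniformly distributed translates of a convex body, in a fixed bounded space of dimension $d\ge2$. The body is assumed to have a cross-section that fills its silhouette in the direction of travel, and to taper from it like $|x|^q$, where $1\le q<\infty$. The straight path then has the least collision probability, but the MCR is smaller than its collision count by
$$\Theta\big((n\ln^{3q/2}n)^{1/(q+1)}\big)$$
in expectation. This is of order $n^{1/3}\ln n$ for balls in every dimension, and $n^{1/2}\ln^{3/4}n$ for planar rectangles with no side parallel to the direction of travel. For planar bodies with $C^2$ boundary and positive curvature, the leading coefficient is expressed through one universal constant. Binomial error bars for the minimum collision probability are asymptotically valid when $q>1$, and fail with probability tending to 1 when $q=1$.

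**Keywords:** Motion planning, minimum constraint removal, collision probability, particles, geometric probability

## 1. Introduction

A plan looks safer than it is when it is scored on the samples that were used to choose it. This issue arises in the MCR problem of Hauser (2014), which asks for a path that meets as few of $n$ obstacles as possible. In one of Hauser's applications each obstacle is a *particle*, that is, a sampled placement of an uncertain environment. The fraction of particles met by the optimal path is then read as a collision probability. But the path can bend around individual particles, and nothing limits its length or its number of turns. How many collisions does it avoid in this way? The answer is relevant in several settings.

- A user needs to know whether ordinary Monte Carlo error bars can be attached to the reported probability.
- A designer needs to know how many particles make the bias negligible.
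- In dense random clutter, the same quantity measures how much an MCR planner can improve on the straight path from which it starts.

Research on MCR has concentrated on worst-case hardness, parameterized algorithms and approximation (Erickson and LaValle, 2013; Eiben and Lokshtanov, 2020; Kumar et al., 2021). Work on random sensor barriers has estimated the probability that some barrier blocks a strip (Kumar et al., 2005; Balister et al., 2016). Sampled optimal values are known to be optimistic (Mak et al., 1999), and scenario methods give risk bounds for convex programs and finitely parameterized trajectories (Campi and Garatti, 2011; de Groot et al., 2023). These results do not determine the bias over all continuous paths, and we know of no earlier result that does.

The closest mathematics concerns the discrepancy of random points along curves. Leighton and Shor (1989) found the order $n^{1/2}\ln^{3/4}n$ for curves of bounded length in the plane. Otto, Palmieri and Wagner (2025) proved a limit theorem for graphs that pay a quadratic penalty for slope in a Brownian potential. That work was sharpened by Otto and Palmieri (2026) and applied to matching by Cheng et al. (2026). Dembin et al. (2025) study fluctuations of the Gaussian model in higher codimension. In all of these problems, the length or slope of the curve is explicitly constrained or penalized.

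This paper determines the order of the bias for uniformly placed convex obstacles that satisfy the tapering condition of Section 2. The main step shows that the obstacle's shape supplies the missing penalty: every path either sweeps extra volume or is close to a graph of small slope. A multiscale estimate in the manner of Leighton and Shor (1989), Talagrand (2014) and Otto et al. (2025) then gives the upper bound. A construction adapted from Ajtai et al. (1984), Shor (1986) and Ding and Wirth (2023) matches it. For smooth, positively curved planar obstacles the reduction can be made asymptotically lossless, and the theorem of Otto et al. then yields the leading coefficient.

## 2. The MCR problem with random obstacles

We study the following model, in which everything except $n$ is fixed. The notation $|\cdot|$ denotes volume or Euclidean length.

> **Random MCR**
>
> **Input.** Distinct endpoints $s,t\in\mathbb R^d$, $d\ge2$; a compact configuration space $\mathcal C$ containing a neighborhood of the segment $st$; a bounded open convex set $K$; a bounded measurable set $\Omega\supseteq\mathcal C+K$; and independent uniform points $X_1,\dots,X_n$ of $\Omega$. The obstacles are $O_i=X_i-K$.
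>
> **Definition.** A path $\gamma$ from $s$ to $t$ in $\mathcal C$ meets $O_i$ exactly when $X_i$ lies in the *tube* $T(\gamma)=\gamma+K$. Its *collision probability* is $p(\gamma)=|T(\gamma)|/|\Omega|$. For the straight path these are written $T_0$ and $p_0$. The number of points $X_i$ in a set $F$ is $N(F)$.
>
> **Output.** The MCR size $M_n=\min_\gamma N(T(\gamma))$ and the *saving* $\Delta_n=N(T_0)-M_n\ge0$. A minimizing path is a *witness*.

The problem is unchanged by affine maps, and by translating $K$ together with $\Omega$. We write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and take $s=(0,0)$ and $t=(1,0)$.

**Definition.** The body $K$ has *order* $q\in[1,\infty)$ if, in some such coordinates, there are constants $A,B>0$ and a bounded open convex set $D\subset\mathbb R^{d-1}$ containing $0$, with gauge $\|\cdot\|$, such that
$$\{\|y\|+A|x|^q<1\}\subseteq K\subseteq\{\|y\|+B|x|^q<1\}.\tag{1}$$

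We write $\beta D=\{\|y\|<\beta\}$, which is empty for $\beta\le0$. Three families of examples are the following.

- Balls and ellipsoids have order 2, in every dimension and for every direction of travel.
- The $\ell_q$ ball has order $q$ for travel along an axis.
- In the plane, a shear makes the chord between the highest and lowest points of $K$ vertical. A body with $C^2$ boundary and positive curvature then has order 2. A rectangle with no side parallel to $st$ has order 1.

**Lemma 1.** *If $K$ has order $q$, then $p(\gamma)\ge p_0$ for every path $\gamma$.*

*Proof.* Every tube contains the two *caps* $K\cap\{x<0\}$ and $(t+K)\cap\{x\ge1\}$, which have total volume $|K|$. By (1) and convexity, $T_0$ is the union of the caps and $[0,1)\times D$. Any path visits every abscissa in $[0,1)$, so the cross-section of its tube there contains a translate of $D$. □

Hence $\mathbb E\Delta_n/n=p_0-\mathbb EM_n/n$ is exactly the downward bias of $M_n/n$ as an estimate of the minimum collision probability.

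## 3. Analysis of the saving

This section proves the following theorem. Constants $c,C>0$ may depend on the fixed data and may change from line to line. We write $\asymp$ for equality up to such constants.

**Theorem 1.** *If $K$ has order $q\in[1,\infty)$, then as $n\to\infty$,*
$$\mathbb E\Delta_n\asymp\big(n\ln^{3q/2}n\big)^{1/(q+1)}.$$

### 3.1. Poisson points and slabs

Put $\bar\Delta(k)=\mathbb E\Delta_k$. Take a witness for $k+1$ points and delete each point in turn. This shows that $\mathbb EM_k/k\le\mathbb EM_{k+1}/(k+1)$, as in Mak et al. (1999). So $\bar\Delta(k)/k$ is non-increasing, and it lies in $[0,1]$. If $n_\pm$ are Poisson variables with means $n\pm n^{2/3}$, it follows that
$$\mathbb E\bar\Delta(n_-)\ge(1-o(1))\bar\Delta(n),\qquad \mathbb E\bar\Delta(n_+)\le(1+o(1))\bar\Delta(n)+o(1).$$
It therefore suffices to prove our asymptotics for a Poisson process of intensity $\lambda\sim n/|\Omega|$ on $\mathbb R^d$. We use this model throughout Sections 3 and 4, write $\Delta$ for its saving, and assume that $\lambda$ is large.

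Let $Z(F)=N(F)-\lambda|F|$. Bernstein's inequality gives
$$\Pr\Big[|Z(F)|>C\big(\sqrt{\lambda|F|u}+u\big)\Big]\le2e^{-u}.\tag{2}$$
Define
$$\Lambda=\ln\lambda,\qquad G=(\lambda\Lambda^{3q/2})^{1/(q+1)},\qquad H=(\lambda\Lambda^{q})^{1/(q+1)},\qquad \Theta=(G/\lambda)^{1-1/q}.$$
Here $G$ is the claimed order, $H=o(G)$ is the order of the discretization errors, and $\Theta$ is the scale of useful slopes. Choose $m=2^J$ so that $a=1/m\asymp(\Lambda/\lambda)^{1/(q+1)}$. Then
$$J\asymp\Lambda,\qquad \lambda a^q\asymp\Lambda/a\asymp H,\qquad \lambda\Theta\Lambda^{3/2}=G^2,\qquad \lambda\Theta a\le CG.\tag{3}$$

Put $x_i=ia$ and $I_i=[x_i,x_{i+1})$. *Slab* $i$ is $I_i\times\mathbb R^{d-1}$, for $0\le i<m$, and
$$U_i(y)=I_i\times(y+D).$$
By considering chords of $D$ parallel to $v$, we have $|(v+D)\setminus D|\le C|v|$ for all $v$. In the same way, $|(v+D)\setminus D|\ge c_0|v|$ whenever $|v|\le\operatorname{diam}\mathcal C$, for some $c_0>0$.

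Fix a large constant $R$. An *elementary set* has the form $I_i\times\big((y+\beta D)\setminus(y'+\beta'D)\big)$, with $|y|,|y'|\le R$ and $\beta,\beta'\le2$.

**Lemma 2.** *With probability $1-O(\lambda^{-2})$, every family $\mathcal F$ of elementary sets with at most two members per slab and total volume $V$ satisfies*
$$\sum_{F\in\mathcal F}|Z(F)|\le C\big(\sqrt{\lambda VH}+H\big).$$

*Proof.* Round the parameters to multiples of $1/\lambda$. Each elementary set then lies between two members of a fixed collection of $\lambda^{O(1)}$ sets, and these two differ in volume by $O(1/\lambda)$. Apply (2) with $u=C\Lambda$ to this collection. We obtain $|Z(F)|\le C(\sqrt{\lambda|F|\Lambda}+\Lambda)$ for all elementary $F$ simultaneously. Now sum, using Cauchy–Schwarz and $m\Lambda\asymp H$. □

### 3.2. Smoothing an arbitrary path

Given any path $\gamma$, choose points $(x_i,h_i)$ on it for $0\le i\le m$, with $h_0=h_m=0$. They need not be visited in order. For a large constant $A_1$, fixed in Section 3.4, define the *roughness*
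$$\eta_i=\max_j\big(|h_j-h_i|-A_1|x_j-x_i|^q\big)\ge0,\qquad P=a\sum_{i<m}\eta_i.$$

A *profile* is a continuous function $g:[0,1]\to\mathbb R^{d-1}$ that is linear on each $I_i$ and vanishes at $0$ and $1$. We write $g_i=g(x_i)$. Let $r=\min(2,q/(q-1))$, so that $1<r\le2$.

**Lemma 3.** *There is a profile $g$ with $|g_i-h_i|\le C\eta_i$ for all $i$ and*
$$\|g'\|_{L^r}\le C(P+a^q)^{1-1/q}.$$

*Proof.* We treat each coordinate separately, so assume that the $h_i$ are real. Define
$$f_i=\max_j\big(h_j-2A_1|x_j-x_i|^q\big),\qquad b_i=2A_1\min(x_i,1-x_i)^q,\qquad g_i=\min(f_i,b_i).$$
Taking $j=0$ or $j=m$ gives $f_i\ge-b_i$. Thus $|g_i|\le b_i$, and $g_0=g_m=0$.

Let $\delta_i=|x_j-x_i|$ for an index $j$ that attains $f_i$. The definition of $\eta_i$ gives
$$h_i\le f_i\le h_i+\eta_i-A_1\delta_i^q,\qquad h_i\le\eta_i+b_i/2.$$
Three facts follow: $|g_i-h_i|\le\eta_i$; $A_1\delta_i^q\le\eta_i$; and $b_i\le4\eta_i$ whenever $g_i=b_i$.

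Let $i,i'$ be adjacent indices. If $g_i=f_i$, then
$$g_{i'}-g_i\le f_{i'}-f_i\le2A_1qa(\delta_{i'}+a)^{q-1}.$$
If $g_i=b_i$, then
$$g_{i'}-g_i\le b_{i'}-b_i\le2A_1qa\big(\min(x_i,1-x_i)+a\big)^{q-1}.$$
In both cases, and also with $i$ and $i'$ exchanged, the bound is at most $Ca(\eta_i+\eta_{i'}+a^q)^{1-1/q}$. On the last slab we use instead $|g_m-g_{m-1}|\le b_{m-1}=2A_1a^q$.

For $q=1$ this gives $|g'|\le C$. For $q>1$ it gives $\int|g'|^{q/(q-1)}\le C(P+a^q)$. Both imply the claim. □

### 3.3. Profiles of small slope gain little

For a profile $g$, let
$$Y(g)=\sum_{i<m}\big[N(U_i(g_i))-N(U_i(0))\big].$$

**Lemma 4.** *With probability $1-O(\lambda^{-2})$, every profile with $|g|\le R/2$ satisfies*
$$|Y(g)|\le CG\big(1+\|g'\|_{L^r}/\Theta\big).$$

*Proof.* Put $\theta=\Theta/\sqrt J$ and $\ell_k=2^{-k}$. For $0\le k\le J$, let $g^{(k)}$ interpolate $g$ linearly at the multiples of $\ell_k$. Obtain $\varphi_k$ from $g^{(k)}$ by rounding these node values to the lattice $\theta\ell_k\mathbb Z^{d-1}$. Then $\varphi_0=0$. The values of $\varphi_k-\varphi_{k-1}$ at the interior level-$k$ nodes are $\theta\ell_kz_{k,j}$, with $z_{k,j}\in\mathbb Z^{d-1}$. Set
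$$\omega_k=1+2^{-k}\sum_j\|z_{k,j}\|_1,\qquad\tilde\omega_k=\sum_{j=1}^k2^{j-k}\omega_j.$$

We first bound $\sum_k\omega_k$. The functions $\psi_k=(g^{(k)}-g^{(k-1)})'$ are the dyadic martingale differences of $g'$. The function $g^{(k)}-g^{(k-1)}$ vanishes at the level-$(k-1)$ nodes. At the midpoint of a level-$(k-1)$ interval $I$, its magnitude is $\frac12\int_I|\psi_k|$. Rounding adds $O(\theta\ell_k)$ per node, so
$$\omega_k\le C\big(1+\|\psi_k\|_{L^1}/\theta\big).$$
Paley's square function inequality (see Burkholder, 1966) states that $\|(\sum_k|\psi_k|^2)^{1/2}\|_{L^r}\le C\|g'\|_{L^r}$ for $1<r<\infty$. With Cauchy–Schwarz it yields
$$J\le\sum_{k=1}^J\omega_k\le C\big(J+\sqrt J\,\|g'\|_{L^r}/\theta\big)=CJ\big(1+\|g'\|_{L^r}/\Theta\big).\tag{4}$$

Next, fix the integer arrays $z_1,\dots,z_k$, which determine $\varphi_{k-1}$ and $\varphi_k$. Then $Y(\varphi_k)-Y(\varphi_{k-1})=Z(F)-Z(F')$ for two fixed sets with
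$$|F|=|F'|\le Ca\sum_i|\varphi_k(x_i)-\varphi_{k-1}(x_i)|\le C\theta\ell_k\omega_k.$$
For a large constant $C_0$, the sum of $\exp(-C_02^k\omega_k)$ over all arrays $z_k$ is at most
$$e^{-C_02^k}\coth(C_0/2)^{(d-1)2^k}\le\tfrac12.$$
Apply (2) with $u=C_0\sum_{j\le k}2^j\omega_j+2\Lambda=C_02^k\tilde\omega_k+2\Lambda$, and take a union bound over $k$ and $z_1,\dots,z_k$. With probability at least $1-4\lambda^{-2}$, all increments satisfy
$$|Y(\varphi_k)-Y(\varphi_{k-1})|\le C\sqrt{\lambda\theta}\,(\omega_k+\tilde\omega_k+\Lambda\ell_k)+C(2^k\tilde\omega_k+\Lambda).$$
By (3), each of $\sqrt{\lambda\theta}$, $2^J$ and $\Lambda$ is $O(G/\Lambda)$. Also $\sum_k\tilde\omega_k\le2\sum_k\omega_k$. Summing over $k$ gives $|Y(\varphi_J)|\le C(G/\Lambda)\sum_k\omega_k$, and (4) turns this into the required bound.

Finally, $|g-\varphi_J|\le C\theta a$. Lemma 2 and (3) therefore give $|Y(g)-Y(\varphi_J)|\le C(\sqrt{\lambda\theta aH}+H)\le CG$. □

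### 3.4. No path saves more than $O(G)$

**Lemma 5.** *With probability $1-O(\lambda^{-2})$, every path $\gamma$ and every choice of the points $h_i$ satisfy*
$$N(T(\gamma))-N(T_0)\ge c\lambda P-CG.$$

*Proof.* Work on the events of Lemmas 2 and 4. By (1), the tube contains all of $U_i(h_i)$ except possibly the shell
$$F_i=I_i\times\big((h_i+D)\setminus(h_i+(1-Aa^q)D)\big).$$
Let $j$ attain the maximum in $\eta_i$, and put $\delta=|x_j-x_i|$ and $\beta=1-A(\delta+a)^q$. The translate $(x_j,h_j)+K$ contains the bulge
$$F_i'=I_i\times\big((h_j+\beta D)\setminus(h_i+D)\big),$$
which is disjoint from $U_i(h_i)$. Since $|h_j-h_i|=\eta_i+A_1\delta^q$,
$$|F_i'|/a\ge c_0|h_j-h_i|-C(1-\beta)\ge c_0\eta_i+(c_0A_1-C)\delta^q-Ca^q.$$
The constant $C$ here does not depend on $A_1$, so we can fix $A_1\ge C/c_0$. The bulges then have total volume at least $c_0P-Ca^q$, and the shells have total volume $O(a^q)$. By Lemma 2,
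$$\sum_iN(F_i')\ge\tfrac12c_0\lambda P-CH,\qquad\sum_iN(F_i)\le CH.$$

Let $g$ be the profile of Lemma 3. It is bounded by a constant, which we may assume is at most $R/2$. The symmetric differences of $U_i(h_i)$ and $U_i(g_i)$ have total volume $O(P)$. By Lemma 2, replacing $h_i$ by $g_i$ changes the total count by at most $C(\sqrt{\lambda PH}+H)$. Both tubes contain the caps, so
$$N(T(\gamma))-N(T_0)\ge Y(g)+\tfrac12c_0\lambda P-C\big(\sqrt{\lambda PH}+H\big).$$
Lemmas 3 and 4 give
$$|Y(g)|\le CG+CG\big(\lambda(P+a^q)/G\big)^{1-1/q}.$$
By Young's inequality, this and the square-root term together are at most $\frac14c_0\lambda P+CG$. □

Thus $\Delta\le CG$ outside an event of probability $O(\lambda^{-2})$. Since $\Delta\le N(T_0)$, that event contributes $O(1)$ to $\mathbb E\Delta$, by Cauchy–Schwarz. This proves the upper bound in Theorem 1.

### 3.5. A weaving path saves $\Omega(G)$

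We build a path $\gamma(x)=(x,f(x)e)$, where $e$ is the last coordinate vector of $\mathbb R^{d-1}$. The function $f$ will be piecewise linear, with $f(0)=f(1)=0$ and $|f'|\le\kappa\Theta$ for a small constant $\kappa$. Such a path lies in $\mathcal C$. In this subsection $c$ and $C$ do not depend on $\kappa$.

**The cost.** Put
$$\nu=\sup_{\xi\ge0}\big(\kappa\Theta\max(\|e\|,\|-e\|)\,\xi-B\xi^q\big).$$
If $q=1$, then $\nu=0$ for small $\kappa$. If $q>1$, then $\nu\le C\kappa G/\lambda$. By (1), the cross-section of $T(\gamma)$ at any $x\in[0,1]$ lies between $f(x)e+D$ and $f(x)e+(1+\nu)D$.

Moving a convex body $K$ along an edge with displacement $\ell(1,v)$ adds at most
$$\ell\,\big|\{y-xv:(x,y)\in K\}\big|\tag{5}$$
to the swept volume. For our edges the set in (5) lies in $(1+\nu)D$. Hence
$$\lambda\big(|T(\gamma)|-|T_0|\big)\le C\kappa G.\tag{6}$$

**The construction.** Write $y=(y',w)$ with $y'\in\mathbb R^{d-2}$ and $w\in\mathbb R$; when $d=2$ there is no $y'$. Choose $r_0$ so that $D$ contains the ball of radius $2r_0$ about $0$. For $|y'|<r_0$, let $\phi(y')\ge r_0$ be the upper end of the interval $\{w:(y',w)\in D\}$. Concavity makes $\phi$ Lipschitz on this range, so the corresponding upper end for $(1+\nu)D$ is at most $\phi(y')+C\nu$.

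Redefine $\ell_k=16^{-k}$. Let $k_0\asymp\Lambda$ be the largest integer with $\ell_{k_0}\ge\lambda^{-1/(2q+2)}$, and put $\vartheta=\kappa\Theta/(4\sqrt{k_0})$. Start with $f_0=0$.

In round $k=0,\dots,k_0-1$, divide $[0,1]$ into intervals of length $\ell_k$. The function $f_k$ is linear on each of them. Call such an interval $I$ *active* if $|f_k'|\le\kappa\Theta-\vartheta$ on $I$. For each active $I$, inspect the *probe*
$$Q_I=\big\{(x,y',w):\ x\text{ in the middle half of }I,\ \ |y'|<r_0,\ \ |w-\phi(y')-f_k(x)|<\vartheta\ell_k/16\big\}.$$
Set $\sigma_I=+1$ if $Z(Q_I)<0$, and $\sigma_I=-1$ otherwise. Then put
$$f_{k+1}(x)=f_k(x)+\sum_{I\text{ active}}\sigma_I\,\vartheta\operatorname{dist}(x,\mathbb R\setminus I).$$
The final function $f=f_{k_0}$ satisfies $|f'|\le\kappa\Theta$.

The added slopes are orthogonal in $L^2$, so $\int f_k'^2\le k_0\vartheta^2=(\kappa\Theta)^2/16$. An inactive interval has slope of magnitude at least $\kappa\Theta/2$. So at least three quarters of the intervals are active in every round.

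Let $x$ lie in the middle half of an active interval $I$ of round $k$. The bumps of later rounds have total height at most $\vartheta\ell_k/30$. Therefore
$$\vartheta\ell_k/5<\sigma_I\big(f_j(x)-f_k(x)\big)<\vartheta\ell_k\qquad(j>k).$$
This has three consequences.

1. The probes are pairwise disjoint, because $1/16+1/256<1/5$.
2. If $\sigma_I=+1$, then $0<w-f(x)<\phi(y')$ on $Q_I$. So $Q_I\subseteq T(\gamma)$.
3. If $\sigma_I=-1$, then $w-f(x)>\phi(y')+\vartheta\ell_k/8$ on $Q_I$. So $Q_I$ misses $T(\gamma)$, since $\nu=o(\vartheta\ell_k)$.

The last estimate is trivial for $q=1$. For $q>1$ it follows from $\nu/(\vartheta\ell_k)\le C(G/\lambda)^{1/q}\sqrt\Lambda/\ell_k\to0$.

**The gain.** There are finitely many sequences of signs. Each determines its probes, and whether it occurs depends only on the counts in those probes. Given all the signs, the points outside the probes therefore still form a Poisson process of intensity $\lambda$. Likewise, given the signs of earlier rounds, $N(Q_I)$ is Poisson with mean $\mu_k\asymp\lambda\vartheta\ell_k^2$. By (3) and the choice of $k_0$, we have $\mu_k\ge1$.

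A centered Poisson variable with variance $\mu\ge1$ has fourth moment at most $4\mu^2$. By Hölder's inequality, its negative part has expectation at least $\sqrt\mu/4$. Hence
$$\mathbb EZ(T(\gamma))=\mathbb E\sum_{I}\min(Z(Q_I),0)\le-c\sum_{k<k_0}\frac{\sqrt{\mu_k}}{\ell_k}\le-ck_0\sqrt{\lambda\vartheta}\le-c\sqrt\kappa\,G.$$
Together with (6), this gives $\mathbb E\Delta\ge(c\sqrt\kappa-C\kappa)G$. Taking $\kappa$ small completes the proof of Theorem 1. □

## 4. The leading coefficient in the plane

We use the following result of Otto et al. (2025, Theorem 2). Let $W_1,W_2,\dots$ be independent standard two-sided Brownian motions, and let $m\to\infty$ through powers of two. Minimize
$$\frac12\sum_{i=1}^m(h_i-h_{i-1})^2-\sum_{i=1}^{m-1}W_i(h_i)\tag{7}$$
over real sequences with $h_0=h_m=0$. There is a constant $\alpha\in(0,\infty)$ such that the minimum is $-(\alpha+o(1))\,m\ln m$ in probability. The first term of (7) at the minimizer is $(\alpha/3+o(1))\,m\ln m$ in probability.

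**Theorem 2.** *Let $d=2$, and let $K$ have $C^2$ boundary with positive curvature. Let $L=|t-s|$. Let $\rho$ be the sum of the radii of curvature at the two points of $\partial K$ whose tangents are parallel to $st$. Then*
$$\mathbb E\Delta_n=\Big(\frac\alpha3+o(1)\Big)\,L\,\Big(\frac{4n}{\rho\,|\Omega|}\Big)^{1/3}\ln n.$$

The right side is invariant under shears parallel to $st$ and under rescaling either axis. So we may assume that $L=1$ and $D=(-1,1)$, and that near $x=0$ the boundary of $K$ is
$$y=\pm\Big(1-\frac{x^2}{2r_\pm}\Big)+o(x^2),\qquad r_++r_-=\rho.$$
Now $q=2$, $G=\lambda^{1/3}\Lambda$, $H=\lambda^{1/3}\Lambda^{2/3}$ and $\lambda a^2\asymp H$. By the remarks following Lemma 5, it suffices to prove that
$$\Delta/G\to(\alpha/3)(4/\rho)^{1/3}\quad\text{in probability.}$$
All probabilistic estimates below hold with probability tending to 1.

### 4.1. Replacing the points by Brownian motions

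A unit-rate Poisson process $\Pi$ can be coupled with a standard Brownian motion $W$ so that, for $\tau\ge2$,
$$\Pr\Big[\sup_{\xi\le\tau}|\Pi(\xi)-\xi-W(\xi)|>C\ln\tau+u\Big]\le Ce^{-cu}$$
(Komlós et al., 1975; Ethier and Kurtz, 1986, Chapter 7). Such couplings were used for matching by Ajtai et al. (1984) and Cheng et al. (2026).

For $|y|\le1$, the difference $N(U_i(y))-N(U_i(0))$ is built from four independent Poisson processes of rate $\lambda a$. They count the points of slab $i$ above and below each of the heights $\pm1$. Apply the coupling to all of them. This gives independent two-sided Brownian motions $W_i$, also independent of the points outside the slabs, such that
$$Y(g)=-\sqrt{2\lambda a}\sum_{i=1}^{m-1}W_i(g_i)+O(H)\tag{8}$$
uniformly over profiles with $|g|\le1$.

Write $\mathcal E(g)=\frac12\int_0^1g'^2$. For a constant $\kappa>0$, put
$$\Phi_\kappa(g)=\kappa\lambda\,\mathcal E(g)-\sqrt{2\lambda a}\sum_{i=1}^{m-1}W_i(g_i).$$
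Substitute $g_i=a\,(2/(\kappa^2\lambda))^{1/3}h_i$. By Brownian scaling, $\Phi_\kappa$ becomes $a(4\lambda/\kappa)^{1/3}$ times a copy of (7). Since $\ln m\sim\Lambda/3$,
$$\min_g\Phi_\kappa(g)=-\big(\alpha/3+o(1)\big)(4/\kappa)^{1/3}G,\tag{9}$$
and the minimizing profile has $\mathcal E(g)=O(G/\lambda)$.

### 4.2. Every witness pays the full slope penalty

The following lemma is a form of the standard energy inequality for the Hopf–Lax formula. We prove it because the exact constant and the absence of boundary terms both matter.

**Lemma 6.** *Let $h:[0,1]\to\mathbb R$ be bounded and measurable, let $\tau>0$, and put $u(x)=\sup_{\xi\in[0,1]}\big(h(\xi)-(x-\xi)^2/(2\tau)\big)$. Then $\int_0^1(u-h)\ge\tau\,\mathcal E(u)$.*

*Proof.* Extend $h$ and $u$ to even functions of period 2. Reflecting $\xi$ into $[0,1]$ does not increase its distance to any $x\in[0,1]$. So the formula for $u$ holds for all $x$, with the supremum taken over $\mathbb R$. Hence $u$ is Lipschitz and $u+x^2/(2\tau)$ is convex.

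Let $\zeta$ be a mollification of $u'$, so that $1+\tau\zeta'\ge0$. We have $h(x+\tau\zeta(x))\le u(x)+\tau\zeta(x)^2/2$. Multiplying by $1+\tau\zeta'$ and integrating over a period gives
$$\int h\le\int u+\frac\tau2\int\zeta^2-\tau\int u'\zeta.$$
Let $\zeta\to u'$ in $L^2$. □

Fix a small $\varepsilon>0$; constants may now depend on it. Let $\gamma$ be a witness, with points $h_i$ as in Section 3.2. Lemma 5 gives $P=O(G/\lambda)$. By Lemma 3,
$$\max_i|h_i|\le C\big(\sqrt{G/\lambda}+P/a\big)=O(\lambda^{-1/4}).$$
Let $h$ equal $h_i$ on $I_i$, with $h(1)=0$. Put $\tau_\pm=(1-\varepsilon)r_\pm$ and
$$u(x)=\sup_{\xi\in[0,1]}\Big(h(\xi)-\frac{(x-\xi)^2}{2\tau_+}\Big),\qquad v(x)=\inf_{\xi\in[0,1]}\Big(h(\xi)+\frac{(x-\xi)^2}{2\tau_-}\Big),\qquad\Gamma=\int_0^1(u-v).$$

**A profile of small energy.** Applying Lemma 6 to $h$ and $-h$ gives $\Gamma\ge\tau_+\mathcal E(u)+\tau_-\mathcal E(v)$. The function $g^\circ=(\tau_+u+\tau_-v)/(\tau_++\tau_-)$ lies between $v$ and $u$. By convexity,
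$$(1-\varepsilon)\rho\,\mathcal E(g^\circ)\le\Gamma.$$

We must correct its endpoint values. For $x\in[0,1]$ we have $u(x)\ge u(0)-x^2/(2\tau_+)$ and $v(x)\le x^2/(2\tau_-)$. Hence $\Gamma\ge c\,u(0)^{3/2}$. The same argument applies to $-v(0)$, $u(1)$ and $-v(1)$, all of which are nonnegative. So $b=\max(|g^\circ(0)|,|g^\circ(1)|)$ satisfies $b^{3/2}\le C\Gamma$.

Put $\delta=\Lambda^{1/6}\sqrt b=o(1)$. Let $w$ agree with $g^\circ$ at $0$ and $1$, vanish on $[\delta,1-\delta]$, and be linear on the two remaining intervals; take $w=0$ if $b=0$. Then
$$\mathcal E(w)\le b^2/\delta\le C\Lambda^{-1/6}\Gamma,\qquad\int|w|\le b\delta\le C\Lambda^{1/6}\Gamma.$$
Let $g$ be the profile that interpolates $g^\circ-w$. Interpolation does not increase $\mathcal E$, so
$$(1-2\varepsilon)\rho\,\mathcal E(g)\le\Gamma.\tag{10}$$

**Counting points.** Since $h$ is uniformly small, only values of $\xi$ within $o(1)$ of $x_i$ matter in $u(x_i)$ and $v(x_i)$. Let $\xi\in I_j$ be such a value, with $j=m$ if $\xi=1$. Throughout slab $i$, the cross-section of $(x_j,h_j)+K$ contains $0$ and reaches at least the height
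$$h_j+1-\frac{(|x_i-\xi|+2a)^2}{2(1-\varepsilon/2)r_+}\ \ge\ h_j+1-\frac{(x_i-\xi)^2}{2\tau_+}-Ca^2.$$
The lower boundary is treated in the same way. Thus $T(\gamma)$ contains the rectangles
$$R_i=I_i\times\big(v(x_i)-1+Ca^2,\ u(x_i)+1-Ca^2\big).$$

The Riemann sums of $u$, $v$ and $|w|$ differ from their integrals by at most $Ca\sqrt\Gamma$ in total, and this is at most $\varepsilon\Gamma+Ca^2$. Therefore
$$\sum_i|R_i|\ge2+(1-\varepsilon)\Gamma-Ca^2,\qquad\sum_i|R_i\,\triangle\,U_i(g_i)|\le C\big(\Lambda^{1/6}\Gamma+a^2\big).$$
Lemma 2 now yields
$$\begin{aligned}-\Delta&\ge Y(g)+(1-\varepsilon)\lambda\Gamma-C\big(\sqrt{\Lambda^{1/6}\lambda\Gamma H}+H\big)\\&\ge Y(g)+(1-2\varepsilon)\lambda\Gamma-C\Lambda^{1/6}H.\end{aligned}$$
The last term is $o(G)$. By (8) and (10), $-\Delta\ge\Phi_\kappa(g)-o(G)$ with $\kappa=(1-2\varepsilon)^2\rho$. Applying (9) and letting $\varepsilon\to0$ proves the upper bound in Theorem 2.

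### 4.3. The Brownian minimizer attains the bound

Let $g$ minimize $\Phi_\rho$, and let $\gamma$ be its graph. Since $\mathcal E(g)=O(G/\lambda)$, both $\sup|g|\le\sqrt{2\mathcal E(g)}$ and $\sup|g'|\le\sqrt{2\mathcal E(g)/a}$ tend to 0. In particular, $\gamma$ lies in $\mathcal C$.

Let $R_i$ now be the product of $I_i$ with the projection of $T(\gamma)\cap(I_i\times\mathbb R)$ onto the $y$-axis. It contains $U_i(g_i)$, and it is a rectangle. Indeed, since $g$ is uniformly small, the cross-section at $x\in I_i$ of each translate $(\xi,g(\xi))+K$ either contains $0$ or lies in $g(x)+D$.

Put $K^+=K+[-a,a]\times\{0\}$, which has area $|K|+4a$. For small $\sigma$, the interval $\{y-\sigma x:(x,y)\in K^+\}$ has length $2+(\rho/2+o(1))\sigma^2+2a|\sigma|$. Since $a\int|g'|=o(G/\lambda)$, applying (5) to $K^+$ gives
$$|\gamma+K^+|\le|K|+4a+2+\rho\,\mathcal E(g)+o(G/\lambda).$$

Let $T_{\rm out}$ be the part of $T(\gamma)$ outside the slabs. The set $\gamma+K^+$ contains the following disjoint pieces:

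- all the rectangles $R_i$;
- the rectangles $[-a,0)\times D$ and $[1,1+a)\times D$;
- the left and right parts of $T_{\rm out}$, each shifted outwards by $a$.

Hence
$$\big(|T_{\rm out}|-|K|\big)+\sum_i|R_i\setminus U_i(g_i)|\le\rho\,\mathcal E(g)+o(G/\lambda).$$

By Lemma 2, the number of points in the sets $R_i\setminus U_i(g_i)$ is $\lambda$ times their area, up to $o(G)$. The same holds for $T_{\rm out}$ minus the caps, by Chebyshev's inequality, because $g$ is independent of the points outside the slabs. Using (8),
$$-\Delta\le N(T(\gamma))-N(T_0)\le Y(g)+\rho\lambda\,\mathcal E(g)+o(G)=\Phi_\rho(g)+o(G).$$
With (9), this completes the proof of Theorem 2. □

## 5. Applications

### 5.1. Error bars for the collision probability

**Theorem 3.** *Let $K$ have order $q$.*

1. *If $q>1$, then $(M_n-np_0)/\sqrt{np_0(1-p_0)}$ converges in distribution to a standard normal variable.*
2. *If $q=1$, then with probability tending to 1, every path $\gamma$ satisfies $p(\gamma)\ge M_n/n+c\,n^{-1/2}\ln^{3/4}n$.*

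*Proof.* The count $N(T_0)$ is binomial with $0<p_0<1$. If $q>1$, Theorem 1 and Markov's inequality give $\Delta_n/\sqrt n\to0$ in probability, which proves Statement 1.

Moving one particle changes $M_n$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}M_n\le n$. If $q=1$, then $\mathbb EM_n\le np_0-c\sqrt n\ln^{3/4}n$. Chebyshev's inequality and Lemma 1 give Statement 2. □

For a ball, the usual confidence interval around $M_n/n$ is thus asymptotically valid for $p_0$. For a tilted rectangle, an interval of any fixed number of standard errors lies below the collision probability of *every* path, with probability tending to 1.

### 5.2. Choosing the number of particles

By Theorem 1, the bias of $M_n/n$ has order $(\ln^{3/2}n/n)^{q/(q+1)}$. The number of particles needed to bring it below $\varepsilon$ therefore has order
$$\varepsilon^{-1-1/q}\ln^{3/2}(1/\varepsilon).$$
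The exponents depend on the shape of the obstacle, but not on the dimension. This concerns only the bias: the standard deviation of an ordinary sample proportion remains of order $n^{-1/2}$.

### 5.3. Dense random clutter

For unit discs in the plane, the MCR size is the barrier resilience of a sensor field between $s$ and $t$. With density $\lambda=n/|\Omega|$, Theorem 2 gives
$$\mathbb EM_n=\lambda(\pi+2L)-\Big(\frac\alpha3+o(1)\Big)L\,(2\lambda)^{1/3}\ln\lambda.$$
The first term is the expected count for the straight path. The second is the most that any planner can gain over it on average.

## 6. Extensions and open problems

### 6.1. Other shapes and distributions

Condition (1) excludes triangles, bodies with a face parallel to the direction of travel, and generically oriented boxes in three dimensions. Our model also excludes rotational uncertainty, which appears in Hauser's experiments, and non-uniform densities. It would be useful to know the corresponding exponents. The results are asymptotic and give no numerical guarantee for small particle counts.

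### 6.2. The risk of the witness

By Lemma 1, the reported fraction understates the collision probability of the witness by at least $\mathbb E\Delta_n/n$ on average. We have not proved a matching upper bound. Does some natural choice of witness, such as a shortest one, exceed $p_0$ by only this order?

### 6.3. Leading coefficients

We do not know the numerical value of $\alpha$. We have also not proved that a leading coefficient exists when $d\ge3$ or $q\ne2$. For balls in higher dimensions, the natural first step is a limit theorem for the vector-valued model of Dembin et al. (2025).

## 7. Conclusion

This paper measured how much MCR gains by fitting a path to its particles. For uniformly placed convex obstacles of order $q$, the expected gain has order $(n\ln^{3q/2}n)^{1/(q+1)}$ in every fixed dimension. For smooth, positively curved planar obstacles, its leading coefficient is determined by the path length, the density, two radii of curvature and a universal constant. Within this model, the shape of the obstacle decides whether the optimism of the planner disappears into the sampling noise or eventually exceeds it.

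## References

Ajtai M, Komlós J and Tusnády G (1984) On optimal matchings. *Combinatorica* 4: 259–264.

Balister P, Bollobás B and Sarkar A (2016) Barrier coverage. *Random Structures & Algorithms* 49.

Burkholder DL (1966) Martingale transforms. *Annals of Mathematical Statistics* 37: 1494–1504.

Campi MC and Garatti S (2011) A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications* 148: 257–280.

Cheng X, Otto F, Palmieri M and Wachtel A (2026) A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

de Groot O, Ferranti L, Gavrila D and Alonso-Mora J (2023) Scenario-based motion planning with bounded probability of collision. arXiv:2307.01070.

Dembin B, Elboim D and Peled R (2025) Minimal surfaces in strongly correlated random environments. arXiv:2504.10379.

Ding J and Wirth M (2023) Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal* 172.

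Eiben E and Lokshtanov D (2020) Removing connected obstacles in the plane is FPT. In: *Symposium on Computational Geometry*.

Erickson L and LaValle S (2013) A simple, but NP-hard, motion planning problem. In: *AAAI Conference on Artificial Intelligence*.

Ethier SN and Kurtz TG (1986) *Markov Processes: Characterization and Convergence*. New York: Wiley.

Hauser K (2014) The minimum constraint removal problem with three robotics applications. *The International Journal of Robotics Research* 33(1): 5–17.

Komlós J, Major P and Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32: 111–131.

Kumar N, Lokshtanov D, Saurabh S and Suri S (2021) A constant factor approximation for navigating through connected obstacles in the plane. In: *ACM-SIAM Symposium on Discrete Algorithms*.

Kumar S, Lai TH and Arora A (2005) Barrier coverage with wireless sensors. In: *MobiCom*, pp. 284–298.

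Leighton T and Shor P (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9: 161–187.

Mak WK, Morton DP and Wood RK (1999) Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24: 47–56.

Otto F and Palmieri M (2026) Quantitative homogenization of the maximal action of curves in a Brownian potential. arXiv:2604.27519.

Otto F, Palmieri M and Wagner C (2025) On minimizing curves in a Brownian potential. arXiv:2503.12471.

Shor PW (1986) The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6: 179–200.

Talagrand M (2014) *Upper and Lower Bounds for Stochastic Processes*. Berlin: Springer.
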